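# The Sample Complexity Gain from Permutation Invariance in Monotone Resource Allocation Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential resource allocation problems often have two qualitative properties: the order of the entities is irrelevant, and improving an entity does no harm. We determine how much the first property is worth to a reinforcement learner that has the second. Consider $m$ entities with $s$ features each, and fix the accuracy, the discount factor, the number of actions and the concentrability coefficients. Under monotonicity alone, learning takes $\exp(m^{1/2+o(1)})$ samples. We prove that permutation invariance lowers the minimax sample complexity to
$$\exp\big((\log m)^{\max\{1/2,\;s-1\}+o(1)}\big).$$
No smoothness, additivity or mean-field scaling is assumed. A quasi-polynomial bound persists when the policy also selects polylogarithmically many individual entities to serve.

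## 1 Introduction

A reinforcement learning (RL) agent that allocates a resource among $m$ entities faces a state space whose dimension grows with $m$. Cai, Lim and Wynter [6] observed that such problems are often permutation invariant, and showed experimentally that exploiting this saves data. They also suggested that the saving could be exponential in $m$. Their argument counts the tasks that can be formed from subsets of entities and supposes that these tasks are weakly correlated. Their error bound concerns a given feature space, and does not say how large that space must be. This leaves open how many samples permutation invariance saves, and whether it can overcome the curse of dimensionality.

The question needs one further assumption, because an arbitrary symmetric reward on a continuous space cannot be learned from finitely many samples. Smoothness is the usual choice. It fits allocation problems poorly, since the reward may jump when a demand becomes feasible, and one exceptional entity may decide the outcome. We use monotonicity instead: a healthier machine or a more profitable asset never lowers the return.

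Neither property suffices alone. We show that together they bring the cost of learning down to quasi-polynomial in $m$, and to $m^{o(1)}$ when each entity is described by one score. The reason is that a symmetric monotone function is insensitive to the resampling of a $1/\mathrm{polylog}(m)$ fraction of the entities. A general monotone function can react to a $1/\sqrt m$ fraction.

Our contributions are the following: (1) we prove a quasi-polynomial finite-sample bound for permutation invariant monotone MDPs with unknown rewards and transitions; (2) we construct one feature space that approximates every symmetric monotone value function, and prove a matching lower bound on the metric entropy of these functions; and (3) we deduce the exact exponent of the minimax sample complexity, and show that the gain from permutation invariance is $\exp(m^{1/2+o(1)})$.

## 2 Related work

The bound of [6] builds on the analysis of least-squares policy iteration in [10]. We keep its discounted setting and its use of concentrability, and propagate errors as in fitted value iteration [17]. Unlike [6], we treat the reward as unknown and do not take a feature space as given. Mazouz et al. [13] bound the sample complexity of symmetric MDPs through quotient spaces, assuming Lipschitz continuity when states are continuous. Wang et al. [23] handle many exchangeable agents through kernel mean embeddings. Our value functions need not be continuous.

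In kernel regression, invariance can multiply the effective sample size by $m!$, asymptotically in the number of samples [2, 20]. Rates that are uniform in the size of the input are obtained in [21] by assuming decay of an invariant polynomial expansion, and in [12] by assuming continuity under sampling. We derive such decay from the order structure.

The closest results concern monotone functions of $n$ independent variables without symmetry. Learning them to fixed accuracy takes $\exp(\widetilde\Theta(\sqrt n))$ samples [5, 4, 3]. We know of no better earlier bound for the symmetric class studied here.

Several of our tools are borrowed. Bounding the gradient of a monotone function by its correlation with a linear statistic is the classical idea behind [5]. Passing from gradients to noise stability and low degree follows [19, 11, 9], and our stability bound has the form of Peres's theorem for halfspaces [18]. The lower bound uses Talagrand's random DNF [22, 15] and partitions by random shifts, as in [14]. Large action sets are handled by a variant of isolation [16].

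## 3 Preliminaries

Each of $m$ entities has a state in $[0,1]^s$. The system state is $x=(x_1,\dots,x_m)\in\mathcal X=([0,1]^s)^m$, ordered coordinatewise. Let $\mathcal F_m$ be the set of measurable functions $f:\mathcal X\to[0,1]$ that are nondecreasing and symmetric in the entities.

An action $a=(j,i_1,\dots,i_B)$ selects one of $A_0$ allocation rules and names $B\ge0$ distinct entities. A rule treats the entities anonymously, for example by dividing a budget according to rank. The action set $\mathcal A$ has size at most $A_0m^B$. A permutation $\sigma$ acts on $x$ and on the entities named in $a$.

The MDP has an unknown transition kernel $P$, a discount factor $\gamma\in(0,1)$ and an initial distribution. Rewards lie in $[0,1-\gamma]$ and have unknown mean $R(x,a)$, so the expected discounted return $J(\pi)$ lies in $[0,1]$. Policies are Markov, and may be randomized and time dependent. Write $J^*=\sup_\pi J(\pi)$, and define
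$$Q_f(x,a)=R(x,a)+\gamma\int f(y)\,P(dy|x,a),$$
$$\mathcal Tf=\max_aQ_f(\cdot,a),\qquad \mathcal T^\pi f=\sum_a\pi(a|\cdot)\,Q_f(\cdot,a).$$

The learner receives $N$ independent transitions $(x,a,r,x')$, with $x\sim\mu=\nu^{\otimes m}$ and $a$ uniform on $\mathcal A$. It then outputs a policy, which has no further access to data. Our lower bounds also hold if the learner chooses each pair $(x,a)$ adaptively.

Let $\mathcal E_m(\epsilon)$ be the logarithm of the size of the smallest $\epsilon$-cover of $\mathcal F_m$ in $L^1(\mu)$ by members of $\mathcal F_m$. Throughout,
$$L=\log(3m),\qquad \kappa=\max\{1/2,\;s-1\}.$$

## 4 Theoretical Results

We first specify the class of problems.

**Definition 1 (Permutation Invariant Monotone MDP).** An MDP is permutation invariant and monotone if, for every $f\in\mathcal F_m$, the function $Q_f$ is nondecreasing in $x$ and satisfies $Q_f(\sigma x,\sigma a)=Q_f(x,a)$ for all $\sigma$.

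This holds whenever $R$ and $P$ are unchanged by relabelling, $R$ is nondecreasing, and $P$ is stochastically nondecreasing. The kernel need not factor across entities. The definition implies $\mathcal T\mathcal F_m\subseteq\mathcal F_m$.

**Assumption 1.** The sampling law $\nu$ is known and has a density with values in $[1/\Lambda,\Lambda]$. Under every policy, the state at time $n\ge0$ has density at most $c(n)<\infty$ with respect to $\mu$.

The features of an entity may thus be dependent. Below, $c$ and $C$ without an argument denote positive constants that depend only on $s$ and $\Lambda$ and may change from line to line.

**Theorem 1 (Quasi-Polynomial Finite-Sample Bound).** *Consider a permutation invariant monotone MDP satisfying Assumption 1. For $\epsilon,\delta\in(0,1/2]$, put*
$$K=\Big\lceil\frac{\log(2/\epsilon)}{1-\gamma}\Big\rceil,\qquad \bar C=\sum_{n<K}\gamma^nc(n).$$
*If*
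$$N\ge\exp\Big\{\Big(\frac{(B+1)\,\bar C\,\log(3mA_0)}{\epsilon}\Big)^{C}\Big\}\log\frac2\delta,$$
*then with probability at least $1-\delta$, Algorithm 1 returns a policy $\hat\pi$ with $J^*-J(\hat\pi)\le\epsilon$.*

Our main result identifies the power of $\log m$ that value functions require.

**Theorem 2 (Complexity of Symmetric Monotone Functions).**

*(a) Let $\nu$ be as in Assumption 1, let $0<\epsilon\le1/2$, and let $m\ge(2/\epsilon)^C$. There is a linear space $\mathcal V\subset L^2(\mu)$ such that every $f\in\mathcal F_m$ is within squared distance $\epsilon$ of $\mathcal V$, and*
$$\log\dim\mathcal V\le C\epsilon^{-2}L^{\kappa}\log^2(L/\epsilon).$$
*The same bound holds for $\log\mathcal E_m(\epsilon)$.*

*(b) Let $\nu$ be uniform. There is $\epsilon_0=\epsilon_0(s)>0$ such that, for $m\ge C$, the class $\mathcal F_m$ contains at least $\exp\exp\big(c(L/\log L)^\kappa\big)$ Boolean functions whose pairwise $L^1(\mu)$ distances exceed $4\epsilon_0$. In particular,*
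$$\log\mathcal E_m(\epsilon_0)\ge c\,(L/\log L)^\kappa.$$

All proofs are in the Appendix. The exponent comes from a balance between two scales. The cube $[0,1]^s$ has about $L^s$ dyadic regions that are likely to contain entities. Cut each into $k^s$ cells. We show that the fluctuations of the cell counts have total influence about $L^{s/2}\max\{1,k^{s/2-1}\}$ at most, and that finer information enters with polynomial degree about $L^s/k$ at most. The choice $k\approx L$ gives $L^\kappa$.

**Remark 1.** The results concern samples, and Algorithm 1 is not computationally efficient. The bounds are exponential in a power of $\bar C/\epsilon$, so they address growth in $m$ when this ratio is moderate.

Now fix $s$, $\gamma$, $A_0\ge2$, $B=0$, finite bounds $c(n)\ge1$, and $\epsilon\le\epsilon_0$. Let $\nu$ be uniform. Let $N^*(m)$ be the least number of transitions with which some learner finds an $\epsilon$-optimal policy, with probability $2/3$, in every MDP satisfying Definition 1 and Assumption 1.

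**Corollary 1 (Minimax Sample Complexity).** *For large $m$, and a constant $C'$ independent of $m$,*
$$c\,(L/\log L)^\kappa\le\log N^*(m)\le C'L^\kappa\log^2L.$$

The sample complexity is therefore $m^{o(1)}$ for $s=1$. It is superpolynomial but quasi-polynomial for $s\ge3$. For $s=2$, the $\log\log m$ factors leave open whether it is polynomial.

Define $N^\circ(m)$ in the same way for MDPs that are only monotone, meaning that $Q_f$ is nondecreasing in $x$ for every nondecreasing $f:\mathcal X\to[0,1]$.

**Corollary 2 (Gain from Permutation Invariance).** $N^\circ(m)/N^*(m)=\exp(m^{1/2+o(1)})$.

## 5 Exploiting Permutation Invariance through Resampling

The algorithm uses two finite sets, which do not depend on $R$ or $P$. The first is an $\eta$-cover $\mathcal C\subset\mathcal F_m$ that contains $0$. The second is an *$\eta$-greedy* set $\Pi$ of decision rules. This means that for every $Q:\mathcal X\times\mathcal A\to[0,1]$ with the two properties in Definition 1, some $\pi\in\Pi$ satisfies
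$$\mathbb E_{X\sim\mu}\Big[\max_aQ(X,a)-\sum_a\pi(a|X)Q(X,a)\Big]\le\eta .$$

The direct way to build $\Pi$ is to approximate every $Q(\cdot,a)$ to accuracy of order $\eta/|\mathcal A|$. This is too expensive once $B\ge1$. Our rules instead replace a small random subset of the entities by fresh draws from $\nu$, and act on the resulting state. We prove that this loses little value. It also damps the high-degree components of $Q$ geometrically, so that the degree needed depends only polylogarithmically on $|\mathcal A|$.

**Algorithm 1** (Fitted Value Iteration over Symmetric Monotone Functions)

1. Set $\eta=(\epsilon/16\bar C)^2$ and $V_0=0$. Take $\mathcal C$ and $\Pi$ from Lemma 4.
2. For $k=1,\dots,K$, with sums over the data and $y=r+\gamma V_{k-1}(x')$:
   - choose $\pi_k\in\Pi$ to maximize $\sum\pi_k(a|x)\,y$;
   - choose $V_k\in\mathcal C$ to minimize $\sum\pi_k(a|x)\,(V_k(x)-y)^2$.
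3. Return the policy that applies $\pi_K,\pi_{K-1},\dots,\pi_1$ in turn and is arbitrary afterwards.

## 6 Examples

### 6.1 Exogenous scores

The synthetic problem of [6] has $s=1$. Its symmetric version rewards an allocation $w$ by $\sum_ix_iw_i$ plus a multiple of the entropy of $w$. Suppose the scores are redrawn from $\nu$ at each step, and the actions are a fixed menu of rules that assign weights by rank. After rescaling the reward, Definition 1 holds with $c(n)=1$. By Corollary 1, $m^{o(1)}$ transitions suffice for uniform scores, even if each rule has an arbitrary unknown symmetric monotone reward.

### 6.2 Controlled entities with a joint reward

Suppose $B$ of $m$ machines are serviced at each step. Machines evolve independently, under a kernel $P_1$ if serviced and $P_0$ otherwise. Assume both kernels are stochastically nondecreasing, $\nu P_0=\nu$, $P_1\le\lambda P_0$, and the initial law is $\mu$. Then $P(\cdot|x,a)\le\lambda^BP_0^{\otimes m}(\cdot|x)$, so we may take $c(n)=\lambda^{Bn}$ for all $m$.

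The reward can be any symmetric monotone function, such as a multiple of the indicator that an unknown list of jobs can be matched to capable machines. For fixed $B,\lambda,\gamma,\epsilon$, Theorem 1 gives a sample size of $\exp(\mathrm{polylog}\,m)$.

## 7 Conclusions

In monotone allocation problems, permutation invariance reduces the logarithm of the sample complexity from about $\sqrt m$ to about $(\log m)^{\max\{1/2,s-1\}}$. The lower bounds apply to all learners, including those that permute or recombine their data. Efficient algorithms and unrestricted allocations over the simplex remain to be studied.

## Appendix

Unmarked norms and inner products are Euclidean, or those of $L^2$ of the relevant probability measure. The *degree* of a function of independent entities refers to its Hoeffding decomposition. We use three elementary facts.

- The symmetric functions of degree at most $D$ over an alphabet of $M$ letters form a space of dimension at most $M^D$.
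- A $d$-dimensional unit ball has an $\eta$-net of size at most $(3/\eta)^d$.
- Add independent standard Gumbel variables to finitely many numbers $t_i$. Index $i$ is then the maximizer with probability $p_i\propto e^{t_i}$. It wins by at least $t$ with probability $p_i/(p_i+e^t(1-p_i))\ge e^{-t}p_i$. Hence the gap between the two largest values is at least $t$ with probability at least $e^{-t}$.

### A.1 Noise stability

Let $X'$ be obtained from $X\sim\mu$ by redrawing each entity independently with probability $\tau\in(0,1]$. Put $T_\tau f(x)=\mathbb E[f(X')\mid X=x]$.

For symmetric $f$, let $g_X=f(X_1,\dots,X_{m-1},\cdot)$ be a random section. For a finite partition $\mathcal P$ of the entity space, set
$$\Gamma_{\mathcal P}=\sqrt m\;\mathbb E\big\|g_X-\mathbb E_\nu[g_X\mid\mathcal P]\big\|.$$
Write $\Gamma$ for this quantity when the partition is trivial.

**Lemma 1.** *On any entity probability space, a symmetric $f$ with values in $[0,1]$ satisfies:*

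1. $\mathbb E(f(X)-f(X'))^2\le2\Gamma\sqrt\tau$.
2. *For $D\ge1$, the part of $f$ of degree above $D$ has squared norm at most $2\Gamma/\sqrt D$.*
3. $\|f-\mathbb E[f\mid\mathcal P^m]\|^2\le\Gamma\sqrt\tau+\Gamma_{\mathcal P}/(2\sqrt\tau)$.

**Proof.** Let $T^{-i}$ apply the noise to all entities except $i$. Fix $x=(x_1,\dots,x_{m-1})$ and the set of $j$ entities among these that are redrawn. Then $f$ is a symmetric function of $j+1$ independent variables, with variance at most $1/4$. Its first-order components are orthogonal and have equal norms, so each has squared norm at most $1/(4(j+1))$. Since $j\sim\mathrm{Bin}(m-1,\tau)$ has $\mathbb E[1/(j+1)]\le1/(m\tau)$, Jensen's inequality gives
$$\mathrm{Var}_\nu\big(T^{-m}f(x,\cdot)\big)\le\frac1{4m\tau}\qquad\text{for every }x.$$
Let $D_i$ be the projection $I-\mathbb E_\nu[\cdot\mid\mathcal P]$ acting on entity $i$. By symmetry and Cauchy–Schwarz in the last entity,
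$$\sum_i\langle D_if,T^{-i}f\rangle\le\frac{\Gamma_{\mathcal P}}{2\sqrt\tau}.\tag{1}$$

For the trivial partition, the left side of (1) is $-\frac d{d\tau}\langle f,T_\tau f\rangle$. Integrating gives $\langle f,f-T_\tau f\rangle\le\Gamma\sqrt\tau$, which is claim 1. The operator $T_\tau$ multiplies degree $j$ by $(1-\tau)^j$, so $\tau=1/D$ gives claim 2.

The operators involved are commuting positive contractions. Therefore
$$I-\prod_i(I-D_i)\preceq(I-T_\tau)+\sum_iD_iT_\tau\preceq(I-T_\tau)+\sum_iD_iT^{-i}.$$
Together with (1), this proves claim 3. ∎

We bound $\Gamma$ by a dyadic decomposition of the cube, ignoring null boundaries. For $u\in\{1,2,\dots\}^s$, define the *shell*
$$S_u=\{y:\ 2^{-u_j-1}<\min(y_j,1-y_j)<2^{-u_j}\text{ for all }j\}.$$
It has volume $v_u=2^{-|u|}$, where $|u|=\sum_ju_j$, and consists of $2^s$ congruent boxes. Let $S_u^+$ and $S_u^-$ be its highest and lowest boxes. At most $j^{s-1}$ shells have $|u|=j$, so
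$$\sum_{u:\,v_u<t}\nu(S_u)\le Ct\log^{s-1}(3/t),\qquad 0<t\le1.\tag{2}$$

Cut each box into $k^s$ congruent *$k$-cells*, and let $E_k$ denote $\nu$-averaging over these cells. For distinct cells, write $c\prec c'$ if every point of $c$ is below every point of $c'$. With $\mathbf 1=(1,\dots,1)$, and for a finite index set $I$, put
$$S_I=\bigcup_{u\in I}S_u,\qquad \psi_I=\sum_{u\in I}\sqrt{v_u}\left(\frac{1_{S^+_{u+\mathbf 1}}}{\nu(S^+_{u+\mathbf 1})}-\frac{1_{S^-_{u+\mathbf 1}}}{\nu(S^-_{u+\mathbf 1})}\right).$$
The function $\psi_I$ has mean zero. Its terms have disjoint supports, so $\|\psi_I\|^2\le C|I|$.

**Lemma 2.** *For every bounded nondecreasing $g$ and every $o\in S_{\mathbf 1}$,*
$$\|(g-g(o))1_{S_I}\|\le C\langle g,\psi_I\rangle,\tag{3}$$
$$\|(g-E_kg)1_{S_I}\|\le Ck^{-1/2}\langle g,\psi_I\rangle,\tag{4}$$
$$\sum_{k\text{-cells }c\subset S_I}\sqrt{\nu(c)}\ \mathrm{osc}_c\,g\le Ck^{s/2-1}\langle g,\psi_I\rangle.\tag{5}$$
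*The same bounds hold if $g$ is constant on $k'$-cells, where $k$ divides $k'$, and is nondecreasing only for the order $\prec$ on these cells. Only the values of $g$ on $S_{\mathbf 1}$, $S_u$ and $S_{u+\mathbf 1}$, for $u\in I$, are used.*

**Proof.** Let $\Delta_u$ be the average of $g$ on $S^+_{u+\mathbf 1}$ minus its average on $S^-_{u+\mathbf 1}$. Then $\langle g,\psi_I\rangle=\sum_{u\in I}\sqrt{v_u}\,\Delta_u$. All of $S_u\cup S_{\mathbf 1}$ lies between these two boxes, so the oscillation of $g$ on that set is at most $\Delta_u$. This gives (3).

The $k$-cells of a box split into at most $sk^{s-1}$ chains in the direction $\mathbf 1$. Along one chain, the oscillations add up to at most $\Delta_u$. Hence
$$\sum_{c\subset S_u}\mathrm{osc}_c\,g\le Ck^{s-1}\Delta_u.$$
Since $\nu(c)\le Cv_uk^{-s}$, this gives (5). It also gives $\sum_{c\subset S_u}\nu(c)(\mathrm{osc}_c\,g)^2\le Cv_u\Delta_u^2/k$, and (4) follows. ∎

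For any symmetric $f$ with values in $[0,1]$,
$$\sqrt m\,\mathbb E\langle g_X,\psi_I\rangle=\mathrm{Cov}\Big(f(X),\ m^{-1/2}\sum_i\psi_I(X_i)\Big)\le C\sqrt{|I|}.\tag{6}$$

**Lemma 3.** *Every $f\in\mathcal F_m$ has $\Gamma\le CL^{s/2}$. In particular,*
$$\mathbb E(f(X)-f(X'))^2\le C\sqrt{\tau L^s}.$$
*Also, if $\mathcal P$ is the uniform grid with $n^s$ cells, then $\|f-\mathbb E[f\mid\mathcal P^m]\|^2\le\Lambda sm/n$.*

**Proof.** Apply (3) and (6) to $I=\{u:v_u\ge m^{-2}\}$, which has size at most $CL^s$. On the remaining shells use $|g_X-g_X(o)|\le1$ and (2). This bounds $\Gamma$.

For the last claim, the chain argument gives $\sum_c\nu(c)(\mathrm{osc}_c\,g_X)^2\le\Lambda s/n$. Sum this over the entities, using $I-\prod_i(I-D_i)\preceq\sum_iD_i$. ∎

### A.2 Proof of Theorem 1

**Lemma 4.** *Let $0<\eta\le1/2$ and $\lambda=(B+1)\log(3mA_0)/\eta$. There are an $\eta$-cover $\mathcal C\subset\mathcal F_m$ containing $0$ and an $\eta$-greedy set $\Pi$ such that $\log|\mathcal C|$ and $\log|\Pi|$ are at most $\exp(\lambda^C)$.*

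**Proof.** Constant factors in $\eta$ can be absorbed in $C$.

By Lemmas 1 and 3, every $f\in\mathcal F_m$ is within $\eta$ in $L^2$ of its projection onto the symmetric functions of degree at most $CL^s/\eta^4$ on a grid with $\lceil Cm/\eta^2\rceil$ intervals per axis. Take an $\eta$-net of the unit ball of this space. Replacing each useful net point by a nearby member of $\mathcal F_m$, and adding $0$, gives $\mathcal C$.

*Resampling loses little value.* Let $Q$ be as in Section 5. Put $A=|\mathcal A|$, $\beta=\eta/\log(2A)$ and $p=\eta/(B+1)$. Let $a^*(x)$ maximize $Q(x,a)+\beta G_a$, where the $G_a$ are independent Gumbel variables. This action has the softmax law, whose entropy is at most $\log A$. Hence
$$\mathbb E\,Q(x,a^*(x))\ge\max_aQ(x,a)-\eta.$$
We claim that $\mathbb P(a^*(X)\ne a^*(X'))\le4\eta$ when $\tau=cp\eta^6\beta^4/L^s$.

Generate $X'$ in two stages. Put each entity in a *reserve* with probability $p$, and then redraw each reserve entity with probability $\tau/p$. The reserve is independent of $(X,G)$, and is also independent of $(X',G)$. Except with probability $2Bp\le2\eta$, both $a^*(X)$ and $a^*(X')$ therefore belong to the set $\mathcal A'$ of actions that name no reserve entity.

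It remains to compare the maximizers over $\mathcal A'$, and we may assume $|\mathcal A'|\ge2$. Except with probability $\eta$, the two best perturbed values over $\mathcal A'$ at $X$ differ by at least $\eta\beta$. Colour the actions independently and uniformly with two colours. When both colours occur in $\mathcal A'$, let $U_1,U_2$ be the maxima of the perturbed values over the two colour classes of $\mathcal A'$.

Condition on $G$, the colours, the reserve and the states of the other entities. Each $U_i$ is then a symmetric nondecreasing function of the reserve states, with range in an interval of length one. Lemma 3 gives
$$\mathbb E(U_i(X)-U_i(X'))^2\le C\sqrt{\tau L^s/p}.$$
Suppose the gap at $X$ is at least $\eta\beta$ and the maximizers at $X$ and $X'$ differ. With probability $1/2$ they receive different colours, and then $U_1-U_2$ changes by at least $\eta\beta$. By Markov's inequality, the supposed event has probability at most $C\sqrt{\tau L^s/p}/(\eta\beta)^2\le\eta$. This proves the claim.

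The pair $(X,X')$ is exchangeable. Hence $\mathbb E\,Q(X,a(X'))=\mathbb E\,(T_\tau Q)(X',a(X'))$ for every map $a(\cdot)$, where $T_\tau$ acts on the state. Applying this to $a^*$ gives
$$\mathbb E\max_a(T_\tau Q)(X,a)\ge\mathbb E\max_aQ(X,a)-5\eta.\tag{7}$$

*Counting.* Let $n=\lceil\Lambda sm(A/\eta)^2\rceil$ and $D=\lceil\tau^{-1}\log(A/\eta)\rceil$. Average $T_\tau Q(\cdot,a)$ over the grid with $n^s$ cells, and truncate it at degree $D$. These operations commute with $T_\tau$, and each costs at most $\eta/A$ in $L^2$. Here we use that the grid estimate in Lemma 3 needs only monotonicity.

The resulting function is symmetric in the entities not named by $a$. It thus lies in the unit ball of a fixed space of dimension at most $n^{s(B+D)}$. Take an $\eta/A$-net of this ball for each $a$.

For each tuple $(h_a)$ of net points, let $\Pi$ contain the rule that draws $X'$ from the current state and plays $\arg\max_ah_a(X')$. Some tuple has $\|h_a-T_\tau Q(\cdot,a)\|\le3\eta/A$ for all $a$. By (7), its rule loses at most $5\eta+6\eta$. Finally,
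$$\log|\Pi|\le An^{s(B+D)}\log(3A/\eta)\le\exp(\lambda^C).\qquad∎$$

**Proof of Theorem 1.** By Lemma 4, the assumed sample size satisfies
$$N\ge A^2\eta^{-2}\log\big(4|\Pi||\mathcal C|^2/\delta\big).\tag{8}$$
For $\pi\in\Pi$ and $U,V\in\mathcal C$, put $y=r+\gamma V(x')\in[0,1]$. The variables $A\pi(a|x)y$ and $A\pi(a|x)(U(x)-y)^2$ lie in $[0,A]$. The first has mean $\mathbb E_\mu\mathcal T^\pi V$. The second has mean $\|U-\mathcal T^\pi V\|^2$ plus a term independent of $U$. By (8) and Hoeffding's inequality, with probability at least $1-\delta$ all their empirical averages are within $\eta$ of their means.

On this event, since $\Pi$ is $\eta$-greedy,
$$\|\mathcal TV_{k-1}-\mathcal T^{\pi_k}V_{k-1}\|_1\le3\eta.$$
Since $\mathcal TV_{k-1}\in\mathcal F_m$, some $U\in\mathcal C$ is within $4\eta$ of $\mathcal T^{\pi_k}V_{k-1}$ in $L^1$, and hence in squared $L^2$ distance. Therefore
$$\|V_k-\mathcal T^{\pi_k}V_{k-1}\|_1\le\sqrt{6\eta}.$$

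For any policy $(\pi^{(n)})_{n\ge0}$, with states $x^{(n)}$ and rewards $r^{(n)}$, telescoping gives
$$\sum_{n<K}\gamma^n\,\mathbb E\,r^{(n)}=\mathbb E\,V_K(x^{(0)})+\sum_{n<K}\gamma^n\,\mathbb E\big(\mathcal T^{\pi^{(n)}}V_{K-n-1}-V_{K-n}\big)(x^{(n)}).$$
By Assumption 1 and $\mathcal T^\pi\le\mathcal T$, the last sum is at most $\bar C(3\eta+\sqrt{6\eta})$ for every policy. For $\hat\pi$ it is at least $-\bar C\sqrt{6\eta}$. Hence
$$J^*-J(\hat\pi)\le\gamma^K+8\bar C\sqrt\eta\le\epsilon.\qquad∎$$

### A.3 Proof of Theorem 2(a)

We need two standard estimates.

*Coupling of counts.* Consider disjoint sets $c$ of masses $p_c$, and let $H_c$ count the entities of $X$ in $c$. Extend $X$ to an infinite i.i.d. sequence. Let $W_c$ be the counts among its first $m'$ terms, where $m'\sim\mathrm{Poisson}(m)$ is independent of the sequence. The $W_c$ are independent Poisson variables. Represent them as quantile transforms of independent standard Gaussians $Z_c$. If $mp_c\ge1$, then
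$$\frac{H_c-mp_c}{\sqrt{mp_c}}=Z_c+(m-m')\sqrt{p_c/m}+r_c,\qquad\mathbb E|r_c|\le\frac C{\sqrt{mp_c}}+m^{-1/4}.\tag{9}$$
The first error term is Esseen's bound [7]: a standardized Poisson variable of mean $t\ge1$ has Wasserstein-1 distance at most $C/\sqrt t$ from $N(0,1)$. The second arises because, given $m'$, the difference $H_c-W_c$ has mean $(m-m')p_c$ and variance at most $|m-m'|p_c$.

*Hermite tails* [19, 9]. Let $G$ be a smooth $[0,1]$-valued function of a standard Gaussian vector, with Hermite coefficients $\hat G(\alpha)$. For a set $\mathcal J$ of coordinates and $D\ge1$,
$$\sum_{\alpha:\,|\alpha_{\mathcal J}|\ge D}\hat G(\alpha)^2\le2D^{-1/2}\,\mathbb E\|\nabla_{\mathcal J}G\|.\tag{10}$$
To see this, rotate the coordinates in $\mathcal J$ through the angle $\phi=D^{-1/2}$ towards an independent copy. The velocity is a standard Gaussian independent of the position, so the mean absolute change of $G$ is at most $\phi\,\mathbb E\|\nabla_{\mathcal J}G\|$. This bounds the mean squared change, which equals $2\sum_\alpha(1-\cos^{|\alpha_{\mathcal J}|}\phi)\hat G(\alpha)^2$. Now use $\cos^D\phi\le e^{-1/2}$.

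It suffices to prove the theorem with error $C\epsilon$. Put $\lambda=L/\epsilon$. Choose constants $C_1,C_2,C_3$ in this order, each sufficiently large in terms of $s$, $\Lambda$ and the earlier ones. Let $k$ be a power of two in $[\lambda^{C_1},2\lambda^{C_1}]$, and let $\theta=\lambda^{C_2}$. The hypothesis on $m$ ensures $m\ge\lambda^{C_3}$.

Call a shell *inner* if $mv_u\ge\theta$, and *outer* if $1/\theta\le mv_u<\theta$. There are at most $CL^s$ inner shells and at most $CL^{s-1}\log\lambda$ outer shells. Let $\mathcal P$ consist of the $k$-cells of these shells and one leftover cell, which is incomparable with the others. It has $M\le CL^sk^s$ cells, of masses $p_c$. By (2),
$$m\,\nu(\text{leftover})\le CL^{s-1}/\theta,\qquad m\,\nu(\text{not inner})\le CL^{s-1}\theta.\tag{11}$$

**Step 1: reduction to a histogram.** Fix $f\in\mathcal F_m$. By symmetry, $\mathbb E[f\mid\mathcal P^m]$ is a function $F(H)$ of the histogram $H=(H_c)$. The function $F$ does not decrease when an entity moves from $c$ to $c'\succ c$. By (4), (6) and (11),
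$$\Gamma_{\mathcal P}\le CL^{s/2}(k^{-1/2}+\theta^{-1/2}).$$
Lemmas 1 and 3, with $\tau=\epsilon^2/L^s$, give $\mathbb E(f(X)-F(H))^2\le C\epsilon$.

**Step 2: Gaussian coordinates that preserve monotonicity.** Let $\mathcal K$ be the cone generated by the vectors $e_{c'}-e_c$ with $c\prec c'$. For a real vector $h$, define
$$\bar F(h)=\max\{F(h'):\ h'\text{ a histogram of }m\text{ entities},\ h-h'\in\mathcal K\},$$
with $\max\emptyset=0$. This function is nondecreasing along $\mathcal K$. It agrees with $F$ on histograms. Indeed, if two histograms differ by an element of $\mathcal K$, then transitivity of $\prec$ and integrality of transportation problems show that one is obtained from the other by moving entities upward.

Let $\mathcal D_1$ be the set of inner cells. Let $\mathcal D_2\supset\mathcal D_1$ be the set of cells in shells with $mv_u\ge2^{-s}\theta$. In this step $\mathcal D$ is either of these sets. It is defined by a condition $|u|\le J$ with $J\ge3s$. Fix a cell $c_0\subset S_{\mathbf 1}$.

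Take $c\in\mathcal D$, lying in $S_u$. In the coordinates where $c$ is above $1/2$, set $(u_j^+,u_j^-)=(u_j+1,2)$. In the other coordinates, set $(u_j^+,u_j^-)=(2,u_j+1)$. Then $S^+_{u^+}$ lies above both $c$ and $c_0$, and $S^-_{u^-}$ lies below both. Since $|u^+|+|u^-|=|u|+3s$, one of these two indices has size at most $\min(J,|u|+s)$.

It follows that $e_c-e_{c_0}$ is a difference of two generators of $\mathcal K$, involving only cells of $\mathcal D$ whose masses are at least $p_c/C$. Multiply the sum of these two generators by $\sqrt{mp_c}$, and add over $c\in\mathcal D$. Write the result as $(\sqrt{mp_c}\,w_c)_{c\in\mathcal D}$. Then $\|w\|\le CM$. Moreover,
$$(\sqrt{mp_c}\,w_c)_c\pm d\in\mathcal K\tag{12}$$
for every $d$ supported on $\mathcal D$ with $\sum_cd_c=0$ and $|d_c|\le\sqrt{mp_c}$, because $d=\sum_cd_c(e_c-e_{c_0})$.

For $z\in\mathbb R^{\mathcal D}$, let $z^\perp$ be its projection orthogonal to $(\sqrt{p_c})_{c\in\mathcal D}$. For counts $y$ on the cells outside $\mathcal D$, let $b(y)=\sum_{c\notin\mathcal D}(mp_c-y_c)$. Define a vector $h(z,y)$ of total mass $m$ by
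$$h_c=y_c\quad(c\notin\mathcal D),\qquad h_c=mp_c+\sqrt{mp_c}\,z_c^\perp+b(y)1_{c=c_0}\quad(c\in\mathcal D).$$
Put $G(z,y)=\bar F(h(z,y))$. By (12),
$$G(z-tw,y)\le G(z+z',y)\le G(z+tw,y)\qquad\text{whenever }\|z'\|\le t.\tag{13}$$

Now use the coupling (9). It gives $H=h(Z_{\mathcal D}+r',H_{\mathcal D^c})$, where $r'=r-b(H_{\mathcal D^c})e_{c_0}/\sqrt{mp_{c_0}}$. By (9) and (11),
$$\mathbb E\|r'\|\le CM\big(k^{s/2}\theta^{-1/2}+m^{-1/4}\big)+CL^{s-1}\theta k^{s/2}m^{-1/2}\le\epsilon^2/M.$$
Also, $H$ and $W$ agree on all cells that are not inner, except with probability at most $\sqrt m\,\nu(\text{not inner})\le\epsilon$.

Take $t=\epsilon/M$. Outside an event of probability $2\epsilon$, (13) places both $F(H)$ and $G(Z_{\mathcal D},W_{\mathcal D^c})$ between the two values $G(Z_{\mathcal D}\pm tw,W_{\mathcal D^c})$. The expectations of these two values differ by at most the total variation distance between the shifted Gaussians, which is at most $t\|w\|\le C\epsilon$.

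Write $G_1,G_2$ for the functions built from $\mathcal D_1,\mathcal D_2$. With Step 1, we have shown
$$\mathbb E\big(f(X)-G_i(Z_{\mathcal D_i},W_{\mathcal D_i^c})\big)^2\le C\epsilon,\qquad i=1,2.\tag{14}$$

**Step 3: the outer cells.** Let $Y_1,\dots,Y_m$ be independent cell labels with law $(p_c)$, with all inner cells merged into one letter $*$. Their counts outside $\mathcal D_1$ have the law of $H_{\mathcal D_1^c}$. We can therefore generate $Y$ from $W_{\mathcal D_1^c}$ and fresh randomness so that these counts equal $W_{\mathcal D_1^c}$, except with probability $\epsilon$. Then $Y$ is independent of $Z_{\mathcal D_1}$, and (14) also holds for $G_1(Z_{\mathcal D_1},Y)$, where $Y$ enters through its counts.

For fixed $z$, the function $G_1(z,\cdot)$ is symmetric in the labels. Replacing $*$ by $c$ adds $e_c-e_{c_0}$ to $h$. Its sections are thus nondecreasing for $\prec$, with $*$ read as $c_0$.

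Apply (3) and (6) to the set $I$ of indices $u$ for which both $u$ and $u+\mathbf 1$ are outer. By (2), the remaining letters other than $*$ have total mass at most $1/m$. Hence $G_1(z,\cdot)$ has $\Gamma^2\le CL^{s-1}\log\lambda$. By Lemma 1, for every $z$ it is within squared distance $\epsilon$ of a fixed space $\mathcal U_{\rm out}$ of symmetric low-degree functions of $Y$, with
$$\log\dim\mathcal U_{\rm out}\le C\epsilon^{-2}L^{s-1}\log^2\lambda.$$

**Step 4: the inner cells.** Fix $y$ and let $G=G_2(\cdot,y)$. Convolution in $z$ preserves (13), monotonicity and invariance in the direction $(\sqrt{p_c})$. The Hermite bounds below pass to $L^2$ limits, so we may assume $G$ is smooth.

Identify $\mathbb R^{\mathcal D_2}$ isometrically with a space of functions on cells, by $z\mapsto\sum_cz_c1_c/\sqrt{p_c}$. The gradient of $G$ becomes the function $g(c)=\partial_cG/\sqrt{p_c}$. Monotonicity of $\bar F$ makes $g$ nondecreasing for $\prec$. Invariance gives $\int g\,d\nu=0$, and (13) gives $\|g\|\le\langle\nabla G,w\rangle$.

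Let $\psi=\psi_I$, where $I$ indexes the inner shells. It is supported on $\mathcal D_2$. Gaussian integration by parts gives $\mathbb E\langle\nabla G,v\rangle\le\|v\|$ for every fixed $v$. Hence
$$\mathbb E\langle g,\psi\rangle\le CL^{s/2},\qquad\mathbb E\|g\|\le CM.\tag{15}$$
Using $\int g\,d\nu=0$ and (3), we also have
$$|g(c_0)|\,\nu(S_I)\le C\langle g,\psi\rangle+\sqrt{\nu(\text{not inner})}\;\|g\|.$$
By (11) and (15), $\mathbb E|g(c_0)|\le CL^{s/2}$.

Let $k_0$ be a power of two in $[L,2L]$. Split the inner coordinates into the *coarse* subspace of functions constant on $k_0$-cells and its orthogonal complement, the *fine* subspace. By (4) and (15),
$$\mathbb E\|\nabla_{\rm fine}G\|\le CL^{(s-1)/2}.\tag{16}$$

Give the coarse subspace an orthonormal Haar basis. It consists of the normalized indicators of the boxes and, for each $j$-cell with $j=1,2,4,\dots,k_0/2$, of $2^s-1$ mean-zero functions supported on that cell.

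A mean-zero basis function $e$ supported on $c$ has $|\langle g,e\rangle|\le\sqrt{\nu(c)}\,\mathrm{osc}_c\,g$. A box in $S_u$ contributes at most $C\sqrt{v_u}(\Delta_u+|g(c_0)|)$, and $\sum_u\sqrt{v_u}\le C$. Thus (5) and (15) give
$$\sum_{e\ \rm coarse}\mathbb E|\partial_eG|\le CL^{s/2}\sum_{j=1,2,4,\dots,k_0}j^{s/2-1}\le CL^\kappa\log\lambda.\tag{17}$$

Complete the Haar basis by fixed orthonormal bases of the fine subspace and of the coordinates in $\mathcal D_2\setminus\mathcal D_1$. Expand $G$ in Hermite polynomials in this basis. Discard every term that has

- total degree at least $(M/\epsilon)^2$, or
- fine degree at least $L^{s-1}/\epsilon^2$, or
- at least $\epsilon^{-1}L^\kappa\log\lambda$ different coarse coordinates.

The first two families have squared norm at most $C\epsilon$, by (10), (15) and (16). For the third, apply (10) with $D=1$ to each coarse coordinate, sum using (17), and use Markov's inequality. This again gives $C\epsilon$.

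Each remaining term involves at most $C\epsilon^{-2}L^\kappa\log\lambda$ of the at most $M\le\lambda^C$ inner coordinates, each with degree at most $\lambda^C$. The inner factors of these terms lie in a space $\mathcal U_{\rm in}$ that depends on neither $f$ nor $y$, with
$$\log\dim\mathcal U_{\rm in}\le C\epsilon^{-2}L^\kappa\log^2\lambda.$$

**Step 5: combining the two spaces.** The vector $Z_{\mathcal D_1}$ is independent of $(Z_{\mathcal D_1^c},Y)$. On this product space, let $P_{\rm in}$ project the first factor onto $\mathcal U_{\rm in}$, and let $P_{\rm out}$ project the second onto $\mathcal U_{\rm out}$. By (14) and Steps 3 and 4,
$$\|G_2-P_{\rm in}P_{\rm out}G_2\|\le\|G_2-P_{\rm in}G_2\|+\|G_2-G_1\|+\|G_1-P_{\rm out}G_1\|\le C\sqrt\epsilon.$$
Hence $f(X)$ is within $C\sqrt\epsilon$ of $\mathcal U_{\rm in}\otimes\mathcal U_{\rm out}$. The coupling does not depend on $f$, and conditional expectation is a contraction. The space
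$$\mathcal V=\{\mathbb E[U\mid X]:\ U\in\mathcal U_{\rm in}\otimes\mathcal U_{\rm out}\}$$
therefore has the required properties.

For the entropy bound, take a $\sqrt\epsilon$-net of the unit ball of $\mathcal V$, and threshold its members at $1/2$. This covers the Boolean members of $\mathcal F_m$ to within $C\epsilon$ in $L^1$. Every $f\in\mathcal F_m$ is uniformly within $\epsilon$ of an average of $\lceil1/\epsilon\rceil$ indicators $1\{f>t\}\in\mathcal F_m$. Moving the centres of the resulting cover into $\mathcal F_m$ at most doubles its radius. Hence
$$\mathcal E_m(C\epsilon)\le\lceil1/\epsilon\rceil\,\dim\mathcal V\,\log(3/\sqrt\epsilon).\qquad∎$$

### A.4 Proof of Theorem 2(b)

We use the following form of Talagrand's construction [22, 15]. A bit string is identified with its set of ones.

**Lemma 5.** *Let $(\beta_i,\beta_i')$, $i\le n$, be i.i.d. pairs of bits. Suppose both means are within $n^{-1/2}$ of $1/2$, and $\mathbb P(\beta_i=1,\beta'_i=0)\ge c_1n^{-1/2}$. Put $w=\lfloor\sqrt n\rfloor$. For large $n$, there is a list of $2^w$ subsets of $\{1,\dots,n\}$, each of size $w$, such that with probability at least $c_2=c_2(c_1)>0$, the string $\beta$ contains exactly one of them and $\beta'$ contains none.*

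**Proof.** By Chebyshev's inequality, with probability at least $1/2$ both strings have size within $3\sqrt n$ of $n/2$, and $|\beta\setminus\beta'|\ge c_1\sqrt n/2$. Fix such a pair.

A uniform $w$-set lies in $\beta$ with probability $\prod_{i<w}\frac{|\beta|-i}{n-i}\asymp2^{-w}$, and similarly for $\beta'$. Given that it lies in $\beta$, it meets $\beta\setminus\beta'$ with probability at least $1-(1-c_1/(2\sqrt n))^w$, which is bounded away from zero. For $2^w$ independent uniform sets, the desired event thus has probability at least a positive constant times $(1-C2^{-w})^{2^w}$. Averaging over the pair, we can fix a suitable list. ∎

**Nearly independent blocks.** Let $b=\lceil C_4\log L\rceil$ with $C_4$ large, and put
$$k=\Big\lfloor\frac{\log_2m}{2sb}\Big\rfloor\asymp\frac L{\log L},\qquad n=k^s.$$
For $u\in\{b,2b,\dots,kb\}^s$, define the *block* $U_u=\prod_j(1-2^{-u_j},1]$. There are $n$ blocks, each of volume at least $m^{-1/2}$. Cut each block into a grid of $k^s$ congruent half-open cells. Let $\zeta(x)\in\mathbb R^{n^2}$ list the normalized counts $(H_c-mp_c)/\sqrt{mp_c}$ of all these cells.

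Remove from $U_u$ every block $U_{u'}$ with $u'\not\le u$. The remaining sets are disjoint. Each block loses at most a fraction $s2^{-b}$ of its volume, so each cell loses at most a fraction $sn2^{-b}$. Apply (9) to the trimmed cells, and bound the centred count of each removed part by its standard deviation. This couples $\zeta$ with a standard Gaussian vector $Z$ so that
$$\mathbb E\|\zeta-Z\|_\infty\le Cn^{5/2}(2^{-b/2}+m^{-1/4})\le n^{-3}.$$

Let $\Phi$ be a coordinatewise nondecreasing Boolean function. Except with probability $1/n$, both $\Phi(\zeta)$ and $\Phi(Z)$ lie between the values $\Phi(Z\pm n^{-2}\mathbf 1)$. The two shifted Gaussians have total variation distance at most $1/n$. Hence
$$\mathbb E|\Phi(\zeta)-\Phi(Z)|\le2/n.\tag{18}$$

Call such a $\Phi$ *admissible* if it also does not decrease when mass moves to a coordinatewise higher cell of the same block. Blocks are upper sets, so an admissible $\Phi$ has $\Phi\circ\zeta\in\mathcal F_m$. By (18), it suffices to find $\exp\exp(ck^\kappa)$ admissible functions at pairwise Gaussian $L^1$ distance at least $c$.

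We construct functions $\Phi_\chi$ indexed by tables $\chi$ of independent uniform signs. Suppose two independent tables give expected distance at least $c$, and that changing sign $i$ changes this distance by at most $d_i$. By McDiarmid's inequality, the distance falls below half its mean with probability at most $\exp(-c/\sum_id_i^2)$. Independent sampling and a union bound then give $\exp(c/\sum_id_i^2)$ separated functions. It is therefore enough to arrange
$$\sum_id_i^2\le\exp(-ck^\kappa).\tag{19}$$

**The case $s=1$.** Let $\beta_u$ indicate that the coordinates of $Z$ in block $u$ have positive sum. Apply Lemma 5 with $\beta'$ an independent copy of $\beta$. Give each set in the list a sign, and let $\Phi_\chi=1$ if $\beta$ contains a set with positive sign. This function is admissible.

When $\beta$ contains exactly one set, two independent tables disagree with probability $1/2$. The expected distance is thus at least $c_2/2$. Each sign matters with probability at most $2^{-w}$, so $\sum_id_i^2\le2^{1-w}$. This is (19).

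**The case $s\ge2$.** Index the cells of a block by $i\in\{1,\dots,k\}^s$. The cells with $|i|=k$ form an antichain of size $D=\binom{k-1}{s-1}\asymp k^{s-1}$. At least $n/2$ cells have $|i|>k$. Put
$$\xi=(Z_i)_{|i|=k},\qquad \ell=\sum_{|i|>k}Z_i+\tfrac12\sum_{|i|=k}Z_i.$$

For $v\in\{\pm1\}^D$, let $G_v$ be independent Gumbel variables. Let $v(\xi)$ maximize $\langle v,\xi\rangle+G_v$, and let $\mathrm{gap}(\xi)$ be its winning margin. Put $q_v=\mathbb P_\xi(v(\xi)=v)$.

For each $\xi$, the gap is at least $1$ with probability at least $1/e$, and $v$ wins with probability $p_v(\xi)=\prod_i(1+e^{-2v_i\xi_i})^{-1}$. With $\xi'$ an independent copy of $\xi$,
$$\mathbb E_G\sum_vq_v^2\le\mathbb E\sum_v\sqrt{p_v(\xi)p_v(\xi')}=(2\alpha^2)^D,\qquad\alpha=\mathbb E\,(1+e^{-2\xi_1})^{-1/2}.$$
Strict concavity of the square root gives $2\alpha^2<1$. By Markov's inequality, we can fix $G$ so that
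$$\mathbb P_\xi(\mathrm{gap}\ge1)\ge\frac1{2e},\qquad\sum_vq_v^2\le10e^{-cD}.$$
Indeed, the first condition holds with probability at least $1/(2e)$, and the second fails with probability at most $1/10$.

Use this $G$ in every block. For a table $\chi=(\chi_{u,v})$, define the bit of block $u$ by
$$\beta_u=1\Big\{\ell+\tfrac14\chi_{u,v(\xi)}\min(\mathrm{gap}(\xi),1)>0\Big\}.$$
The second term is continuous and piecewise linear in $\xi$, with partial derivatives in $[-1/2,1/2]$. The whole expression therefore has partial derivative $0$ below the antichain, in $[0,1]$ on it, and $1$ above it. So each $\beta_u$ is admissible.

Let $\beta'$ use the same $Z$ and an independent table $\chi'$. The pairs $(\beta_u,\beta'_u)$ are i.i.d. over blocks. Their means differ from $1/2$ by at most $\mathbb P(|\ell|\le1/4)\le n^{-1/2}$.

Given $\xi$, the variable $\ell$ is Gaussian with variance in $[n/2,n]$. Its conditional mean has absolute value at most $\sqrt n$, except with probability $D/n=o(1)$. Hence
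$$\mathbb P(\beta_u=1,\beta'_u=0)\ge\tfrac14\,\mathbb P\big(\mathrm{gap}\ge1,\ |\ell|<\tfrac14\big)\ge c_1n^{-1/2}.$$

Take the list from Lemma 5, and let $\Phi_\chi=1$ if $\beta$ contains one of its sets. This function is admissible, and the expected distance between $\Phi_\chi$ and $\Phi_{\chi'}$ is at least $c_2$. The sign $\chi_{u,v}$ matters with probability at most $q_v$. Thus
$$\sum_id_i^2\le20ne^{-cD}\le\exp(-c'k^{s-1})$$
for large $m$ and some $c'>0$. This is (19). ∎

### A.5 Proofs of the corollaries

**Corollary 1.** When $B=0$, every $Q_f(\cdot,a)$ with $f\in\mathcal F_m$ belongs to $\mathcal F_m$. Let $\mathcal C$ be an $\eta/(2A_0)$-cover from Theorem 2(a), with $0$ added. The rules $x\mapsto\arg\max_ah_a(x)$, with $h_a\in\mathcal C$, form an $\eta$-greedy set of size at most $|\mathcal C|^{A_0}$. The proof of Theorem 1 needs only (8), which now gives the upper bound.

For the lower bound, take $f$ from the family in Theorem 2(b). Let all states be drawn independently from $\mu$. Action $1$ pays $(1-\gamma)f(x)$, and every other action pays $(1-\gamma)/2$. Definition 1 and Assumption 1 hold.

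For a policy $\pi$, put $\bar\pi(x)=(1-\gamma)\sum_n\gamma^n\pi^{(n)}(1|x)$. Since $f$ is Boolean,
$$J^*-J(\pi)=\tfrac12\|\bar\pi-f\|_1.$$
A policy is therefore $\epsilon$-optimal for at most one member of the family.

We finish with the counting argument of [1]. Fix the learner's random bits and all sampled states, which are independent of $f$. Each transition, even if adaptively chosen, reveals at most one bit about $f$. The learner thus has at most $2^N$ possible outputs. To succeed with probability $2/3$ for a uniformly random $f$, it needs $2^N$ to be at least two thirds of the size of the family. ∎

**Corollary 2.** Apply the construction for $s=1$ in A.4 to the $m$ independent bits $1\{x_{i,1}>1/2\}$. This gives $\exp\exp(c\sqrt m)$ monotone Boolean functions at constant pairwise distance. After decreasing $\epsilon_0$ if necessary, the preceding argument shows $N^\circ(m)\ge\exp(c\sqrt m)$.

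Conversely, by [3, Theorem 1.6], measurable monotone Boolean functions on $\mathbb R^d$ can be learned to error $\eta$ under any product measure from $\exp(\widetilde O(\sqrt d/\eta))$ labelled samples. Take $d=sm$. For fixed $\eta$, the same counting argument bounds the logarithm of the size of any $3\eta$-separated family by $\exp(m^{1/2+o(1)})$. A maximal separated family is a cover, and level sets extend the bound to $[0,1]$-valued monotone functions.

Algorithm 1 with these covers gives $N^\circ(m)\le\exp(m^{1/2+o(1)})$. Corollary 1 completes the proof. ∎
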